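\documentclass[reqno]{amsart}
\usepackage{amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\N}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\I}{\mathrm i}

\begin{document}

\title[Optimal estimation of the GSB process]{Optimal rates and efficient estimation of the GSB process: An approach based on regeneration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Estimation of the Gaussian Split-BREAK (GSB) model of arbitrary order from $T$ increments is considered. The Empirical Characteristic Function estimator is shown, without rank assumptions, to converge at exactly the rate $\sqrt T$. This rate is far from optimal. The optimal rate for the critical value is $T$. For nonnegative coefficients $\alpha_j$ it is $T$, $T\log T$ or a higher power of $T$, according as $b\sum_j\alpha_j$ is less than, equal to or greater than one, where $b$ is the probability of a small shock. One Bayes estimator attains all these rates. In the first case, which includes every integrated GSB process, its limit law is derived and it attains the exact local asymptotic minimax risk.
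\end{abstract}

\maketitle

\section{Introduction}

The STOPBREAK process of Engle and Smith (1999) describes time series in which large shocks have lasting effects. Stojanovi\'c, Popovi\'c and Popovi\'c (2011, 2014, 2015) developed a threshold version, the Split-BREAK process, whose increments form the Split--MA$(p)$ process. Its parameters are the coefficients $\alpha_1,\dots,\alpha_p$, a critical value $c$ and the innovation variance $\sigma^2$. For Gaussian innovations, Stojanovi\'c, Milovanovi\'c and Jeli\'c (2016), henceforth SMJ, proposed an estimator based on the Empirical Characteristic Function (ECF). Their main result, Theorem 4.1, asserts strong consistency and asymptotic normality at rate $\sqrt T$, under a compactness assumption and two regularity assumptions. To our knowledge, later work on this model, such as Jovanovi\'c et al.\ (2022), has not determined the optimal rates.

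Faster rates are familiar when the threshold variable is observed. The threshold is then estimable at rate $T$ and the coefficients at rate $\sqrt T$; see Chan (1993) for autoregressions and Li, Ling and Li (2013) for moving averages. Chan and Kutoyants (2010) and Chigansky and Kutoyants (2011) studied Bayes estimators of a threshold by the method of Ibragimov and Has'minskii (1981), which we also follow. Multivariate compound Poisson limits occur in change-plane regression (Yu and Fan, 2021; Kang et al., 2022). The idea that an unobserved threshold variable can give rate $T$ for the coefficients too goes back, as far as we know, to Gonzalo and Mart\'inez (2006). They studied least squares in a different, first-order model, in which each shock selects its own regime.

This paper determines the optimal rates at every non-trivial parameter value of the Split--MA$(p)$ model. Section 2 establishes a regeneration property and computes the rates. Section 3 gives the characteristic function (CF), correcting the formula of SMJ, and bounds the distance between the laws of the sample from both sides. Section 4 proves the ECF theorem without the regularity assumptions, and shows that its rate is exactly $\sqrt T$. The main result, Theorem \ref{main}, is in Section 5: a Bayes estimator converges at the optimal rates, which are at least $T$ for both $\alpha$ and $c$, and it is exactly efficient throughout the invertibility region considered by SMJ. Section 6 concludes.

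\section{Split--MA process. Definition and regeneration properties}

Throughout, $|\cdot|$ is the $\ell^1$ norm, $\|\cdot\|$ is the total variation distance, and $f_\sigma$ is the $\N(0,\sigma^2)$ density.

\begin{definition}
Let $\psi=(\alpha,c,\sigma^2)\in\Psi:=(\R^p\setminus\{0\})\times(0,\infty)^2$ and $r=\sqrt c$. Let $(\eps_t)_{t\in\mathbb Z}$ be i.i.d.\ $\N(0,\sigma^2)$, with natural filtration $(\F_t)$. Put
\[
\theta_t=I(|\eps_{t-1}|\le r),\qquad \eta_t=\theta_t\eps_t,\qquad H_t=(\eta_{t-1},\dots,\eta_{t-p}).
\]
The \emph{Split--MA$(p)$ process} is $X_t=\eps_t-\alpha\cdot H_t$. Its \emph{state} at time $t$ is $s_t=(\theta_t,H_t)$.
\end{definition}

The indicators $\theta_t$ are i.i.d.\ with mean $b=P(|\eps_0|\le r)\in(0,1)$. The GSB process solves $Y_t-\sum_j\alpha_jY_{t-j}=X_t$, and it is called integrated when $\alpha\ge0$ and $|\alpha|=1$. As in Theorem 4.1 of SMJ, where $\alpha\in[0,1]^p$, the data are $X_1,\dots,X_T$. We exclude $\alpha=0$ because $c$ is then not identifiable.

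Fix a compact set $K\subset\Psi$. The letters $C$ and $\beta$ denote positive constants that may depend on $K$ and change from line to line. Primed quantities belong to a second parameter $\psi'$, and $h=\alpha'-\alpha$.

The \emph{$\psi'$-filter} with initial state $s_1'=(\theta_1',H_1')$ is the recursion
\[
e_t=X_t+\alpha'\cdot H_t',\qquad \eta_t'=\theta_t'e_t,\qquad \theta_{t+1}'=I(|e_t|\le r').
\]
Let $P_{\psi,s}$ be the law of the sample when $s_1=s$. Its density is $\prod_{t\le T}f_\sigma(e_t)$, computed with the $\psi$-filter started at $s$. If $\nu_\psi$ is the stationary law of $s_1$, the sample has law $P_\psi=\int P_{\psi,s}\,\nu_\psi(ds)$. Its density, the likelihood $L_T(\psi)$, is everywhere positive.

The error $\Delta_t=e_t-\eps_t=\alpha'\cdot H_t'-\alpha\cdot H_t$ is predictable. If the filter starts in the true state, then, as long as its indicators agree with the true ones, $\Delta_t$ equals the solution of
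\begin{equation}\label{lin}
d_t=h\cdot H_t+\sum_{j=1}^p\alpha_j'\theta_{t-j}d_{t-j}\quad(t\ge1),\qquad d_t=0\quad(t\le0).
\end{equation}
Uniformly in $\psi,\psi'\in K$ and $x\in\R$,
\begin{equation}\label{cross}
P\{I(|\eps_0|\le r)\ne I(|\eps_0+x|\le r')\}\asymp\min(1,|x|+|r-r'|).
\end{equation}
Indeed, either the two intervals for $\eps_0$ are disjoint, or their symmetric difference lies in a fixed bounded set and has length $2\max(|x|,|r-r'|)$.

\begin{lemma}\label{reset}
Generate the data with $\psi\in K$, and run a fixed number of filters with parameters in $K$, all initial states being arbitrary. Given $\F_{t-1}$, the probability that the true state and all the filter states equal $0$ at time $t+p+1$ is at least $\beta$.
\end{lemma}

\begin{proof}
Among sets of given length, a centred interval has the largest Gaussian measure. Hence, given the past, $\eps_t$ avoids a bounded number of predictable intervals of bounded length with probability bounded below, wherever these intervals lie. The conditions $|\eps_t|>r$ and $|\eps_t+\Delta_t|>r'$ are of this type. Impose them for every filter at times $t,\dots,t+p$.
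\end{proof}

Thus the waiting time for a common zero state has exponential tails. In particular, for every $\alpha$, the filter with the true parameter recovers the innovations exactly after a finite time.

The rates of estimation are governed by the impulse response of \eqref{lin}. Put $G_{k,n}=0$ for $n<k$, $G_{k,k}=1$, and
\[
G_{k,n}=\theta_n\sum_{j=1}^p\alpha_jG_{k,n-j}\quad(n>k),\qquad M_k=\max_n|G_{k,n}|.
\]
These variables depend only on $\theta_{k+1},\theta_{k+2},\dots$, so they are independent of $\F_{k-1}$. The sequence $G_{k,\cdot}$ vanishes for good after $p$ consecutive zero indicators.

\begin{definition}
Let $F(x)=P(M_0\ge x)$ and
\[
\omega(\delta)=\omega_{\alpha,b}(\delta)=E\min(1,\delta M_0)=\delta\int_0^{1/\delta}F(x)\,dx .
\]
For $T\ge2$, the \emph{rate} $a_T=a_T(\psi)$ is the solution of $T\omega(1/a_T)=1$.
\end{definition}

The function $\omega$ is continuous, concave and nondecreasing, with $\omega(0)=0$ and $\omega(\delta)\ge\min(1,\delta)$. Hence $a_T$ is well defined, $a_T\ge T$, and $\omega(x\delta)\le(1+x)\omega(\delta)$ for $x\ge0$.

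\begin{lemma}\label{mod}
Let $\alpha,\alpha'$ range over a bounded set and $b,b'$ over a compact subset of $(0,1)$, and fix $C_0\ge1$. There are $C$ and $\gamma\in(0,1)$ such that:
\begin{itemize}
\item[(i)] $\sum_nE\min(1,\delta|G_{0,n}|)\le C\omega(\delta)$;
\item[(ii)] $\omega(x\delta)\le Cx^\gamma\omega(\delta)$ for $0\le x\le1$ and $\delta\le C_0$;
\item[(iii)] $\omega_{\alpha',b}(\delta)\le C\omega_{\alpha,b}(\delta+|h|)$;
\item[(iv)] $\omega_{\alpha,b'}(\delta)\le C\{\omega_{\alpha,b}(\delta)+1/T\}$ if $|b'-b|\le C_0T^{-1/4}$.
\end{itemize}
\end{lemma}

\begin{proof}
Let $\tau_x$ be the first $n$ with $|G_{0,n}|\ge x$. After $\tau_x$, the remaining lifetime of the sequence has exponential tails. Thus $\sum_nP(|G_{0,n}|\ge x)\le CF(x)$, and integration gives (i).

Let $B=\max(2,|\alpha|)$ and $x\ge1$. Up to time $\tau_x+k$ the sequence is bounded by $B^{k+1}x$. Hence, for some $\gamma\in(0,1)$,
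\begin{equation}\label{tail}
F(xy)\le Cy^{-\gamma}F(x)\quad(x,y\ge1),\qquad F(y)\le Cy^{-\gamma}\quad(y>0).
\end{equation}
For $\delta\le1$, split $\omega(x\delta)=\int_0^1F(y/(x\delta))\,dy$ at $y=\delta$. By \eqref{tail}, the two parts are at most $Cx^\gamma\delta$ and $Cx^\gamma\omega(\delta)$. This gives (ii) for $\delta\le1$. For $1<\delta\le C_0$, use $\omega(x\delta)\le C_0\omega(x)$.

Let $N$ be the first $n\ge p$ with $\theta_{n-p+1}=\dots=\theta_n=0$. Variation of constants gives
\[
G'_{0,n}=G_{0,n}+\sum_{k=1}^N\theta_k\Big(\sum_jh_jG'_{0,k-j}\Big)G_{k,n}.
\]
So $M_0'\le2M_0$ unless $|h|\sum_{k=1}^NM_k>1/2$. Since $M_k$ is independent of $\{k\le N\}$, the latter event has probability at most $2E(N)\,\omega_{\alpha,b}(|h|)$. This proves (iii).

Finally, $M_0$ is determined by $\theta_1,\dots,\theta_N$, and $P(N>n)\le1/T$ for $n=\lceil C\log T\rceil$. On $n$ indicators, the likelihood ratio of $b'$ to $b$ is at most $(1+CT^{-1/4})^n$, which is bounded. This proves (iv).
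\end{proof}

The next theorem computes the rate on the whole parameter space of SMJ.

\begin{theorem}\label{rates}
\begin{itemize}
\item[(i)] If $b|\alpha|<1$, then $T\le a_T\le T/(1-b|\alpha|)$.
\item[(ii)] If $\alpha\ge0$ and $b|\alpha|=1$, then $a_T\asymp T\log T$.
\item[(iii)] If $\alpha\ge0$ and $b|\alpha|>1$, then $\kappa=-\lim_{x\to\infty}\log F(x)/\log x$ exists, $0<\kappa<1$, and $a_T\asymp T^{1/\kappa}$.
\end{itemize}
\end{theorem}

\begin{proof}
Iterating the recursion gives $EM_0\le\sum_nE|G_{0,n}|\le\sum_m(b|\alpha|)^m$, which proves (i).

In case (ii), the process
\[
W_n=b\sum_{i=0}^{p-1}G_{0,n-i}\sum_{j>i}\alpha_j
\]
is a nonnegative martingale that starts at $1$ and is eventually zero. For $x\ge1$ it is bounded by $p|\alpha|x$ up to time $\tau_x$, and $W_{\tau_x}\ge x$ if $\tau_x<\infty$. Optional stopping yields
\begin{equation}\label{crit}
b/(px)\le F(x)\le1/x .
\end{equation}
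Hence $\omega(\delta)\asymp\delta\log(1/\delta)$ as $\delta\to0$, and (ii) follows.

In case (iii), let $x,y\ge1$ and $\tau=\tau_x$. For $n>\tau$, nonnegativity gives
\[
xG_{\tau,n}\le G_{0,n}\le|\alpha|^2x\sum_{k=\tau+1}^{\tau+p}G_{k,n}.
\]
With $B=p|\alpha|^2$, the strong Markov property therefore gives
\[
F(xy)\ge F(x)F(y),\qquad F(Bxy)\le pF(x)F(y).
\]
By the first inequality and Fekete's argument, $\kappa$ exists and $F(x)\le x^{-\kappa}$. By the second, $pF(x/B)$ is submultiplicative on $[B,\infty)$, so it is at least $x^{-\kappa}$ there. Also $\kappa\ge\gamma>0$ by \eqref{tail}.

To see that $\kappa<1$, choose $\lambda\in(0,1)$ with $b\sum_j\alpha_j\lambda^j=1$. The sequence $\lambda^nG_{0,n}$ is the impulse response for the coefficients $\alpha_j\lambda^j$. By \eqref{crit}, it reaches $x$ with probability at least $b/(px)$. It is bounded by $b^{-n}$, so at such a time $b^{-n}\ge x$, and thus $G_{0,n}\ge x^{1+\epsilon}$ with $\epsilon=\log\lambda/\log b>0$. Hence $\kappa\le1/(1+\epsilon)$. We conclude that $F(x)\asymp x^{-\kappa}$ and $\omega(\delta)\asymp\delta^\kappa$.
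\end{proof}

\begin{remark}
For $p=1$, $M_0$ is $\alpha_1$ raised to a geometric power in case (iii), so $\kappa=\log(1/b)/\log\alpha_1$. Power tails of random linear recursions go back to Kesten (1973). For $\alpha\ge0$, case (i) is the invertibility region considered by SMJ. It contains all integrated models.
\end{remark}

\section{Distributional properties of the sample}

Write $\chi_1(y)=E[e^{\I y\eps_0};|\eps_0|\le r]$ and $\chi_0(y)=E[e^{\I y\eps_0};|\eps_0|>r]$. Both functions are real.

\begin{theorem}\label{cf}
Put $u_k=0$ for $k\notin\{1,\dots,\ell\}$, and $i_{-p}=0$. The CF of $(X_1,\dots,X_\ell)$ is
\[
\varphi(\mathbf u)=\sum_{i_{1-p},\dots,i_{\ell+1}\in\{0,1\}}\ \prod_{k=-p}^{\ell}\chi_{i_{k+1}}\Big(u_k-i_k\sum_{j=1}^p\alpha_ju_{k+j}\Big).
\]
\end{theorem}

\begin{proof}
We have $\sum_ku_kX_k=\sum_k\eps_k(u_k-\theta_k\sum_j\alpha_ju_{k+j})$. Split the expectation according to the values of the indicators. The event $\theta_{k+1}=i_{k+1}$ concerns only $\eps_k$, so each term factorizes.
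\end{proof}

\begin{remark}
The product formula in Theorem 3.2 of SMJ treats the indicators as independent of all the innovations, and is not the CF of $(X_t)$ in general. For example, when $p=1$,
\[
E(X_1^2X_2^2)=\sigma^2EX_1^2+3\alpha_1^2b\sigma^4+\alpha_1^4b\sigma^2E[\eps_0^2;|\eps_0|\le r].
\]
Their formula replaces the last expectation by the strictly larger number $b\sigma^2$. In Section 4, the ECF estimator is defined with the CF of Theorem \ref{cf}.
\end{remark}

The following estimates are the main tool of the paper.

\begin{theorem}\label{dist}
For $\psi,\psi'\in K$ put $m=\omega_{\alpha,b}(|h|)+|c-c'|$. Then
\begin{gather}
\|P_\psi-P_{\psi'}\|+\int\|P_{\psi,s}-P_{\psi',s}\|\,\nu_\psi(ds)\le C\big\{Tm+\sqrt T\,|\sigma^2-\sigma'^2|\big\},\label{upper}\\
\int_{\R^T}\sqrt{L_T(\psi)L_T(\psi')}\le C\exp\big[-\beta T\{m+(\sigma^2-\sigma'^2)^2\}\big].\label{lower}
\end{gather}
\end{theorem}

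\begin{proof}
Write $l_t=f_{\sigma'}(e_t)/f_\sigma(\eps_t)$. By Lemma \ref{mod}(iii), $\omega_{\alpha',b}(|h|)\asymp\omega_{\alpha,b}(|h|)$. By \eqref{lin},
\begin{equation}\label{green}
\theta_nd_n=\sum_{k=1}^n\theta_k(h\cdot H_k)\,G'_{k,n}.
\end{equation}

To prove \eqref{upper}, we change $\alpha$, $c$ and $\sigma^2$ in turn. Suppose first that only $\alpha$ changes, so that $\nu_\psi=\nu_{\psi'}$. Start the $\psi'$-filter at $s_1$, and let $\tau$ be the first $t$ with $\theta'_{t+1}\ne\theta_{t+1}$. Then
\[
\Big(1-\prod_{t\le T}l_t\Big)^+\le\sum_{t\le T}I(t\le\tau)\big\{I(\tau=t)+(1-l_t)^+\big\}.
\]
By \eqref{cross} and the total variation bound for a Gaussian shift, the $t$-th term has conditional mean at most $C\min(1,|d_t|)$. In \eqref{green}, $G'_{k,\cdot}$ is independent of $H_k$. So Lemma \ref{mod}(i) gives
\[
\sum_{n\le T}E\min(1,|\theta_nd_n|)\le C\sum_{k\le T}E\,\omega_{\alpha',b}(|h||H_k|)\le CT\omega_{\alpha,b}(|h|).
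\]
By \eqref{lin}, the same bound holds without the factors $\theta_n$. This settles the change of $\alpha$.

When $c$ changes, use the same innovations in both models. The relevant indicators then all agree, except with probability $CT|c-c'|$. When $\sigma^2$ changes, the sample is a fixed function of at most $T+p+1$ innovations. By Pinsker's inequality, their joint law moves by at most $C\sqrt T|\sigma^2-\sigma'^2|$. These two arguments apply to stationary and to fixed initial states, and \eqref{upper} follows.

We prove \eqref{lower} in five steps. The pair $(s_t,s_t')$ is a Markov chain. By Lemma \ref{reset}, its visits to $(0,0)$ divide time into an initial segment and i.i.d.\ cycles, all with exponential tails. Steps 1--3 show that
\begin{equation}\label{good}
P\{\text{a given cycle contains a time $t$ with }|\Delta_t|\ge1\}\ge\beta m .
\end{equation}
Let the cycle start at time $0$, and let $R$ be the first $t\ge1$ with $s_t=0$. The times $0\le t<R$ belong to the cycle.

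\emph{Step 1: the size of the linear error.} Regard \eqref{green} as a linear form in the innovations, with coefficients determined by the indicators. The coefficient of $\eps_1$ is
\[
y_n=\theta_1\sum_{j=1}^ph_j\theta_{1+j}G'_{1+j,n}.
\]
If $y_n\ne0$, a chain of nonzero indicators with gaps at most $p$ joins $1$ to $n$, so $n<R$ almost surely.

Choose $j$ with $|h_j|\ge|h|/p$, and consider the event $\theta_1=1$, $\theta_2=\dots=\theta_j=0$. On it, switching $\theta_{1+j}$ from $0$ to $1$ changes $y_n$ by $h_jG'_{1+j,n}$. For one of the two values of $\theta_{1+j}$ we thus have $\max_n|y_n|\ge|h_j|M'_{1+j}/2$. Hence
\[
E\min(1,\max_n|y_n|)\ge\beta\omega_{\alpha',b}(|h|).
\]
Given the indicators, $|\eps_1|\ge r/2$ with probability at least $\beta$. Given all the $|\eps_t|$, the signs are independent and fair. Flipping the sign of $\eps_1$ shows that, at the first $n$ maximizing $|y_n|$, we have $|d_n|\ge|\eps_1y_n|$ with conditional probability at least $1/2$. Therefore
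\begin{equation}\label{step1}
E\min\big(1,\max_{t<R}|d_t|\big)\ge\beta\omega_{\alpha,b}(|h|).
\end{equation}

\emph{Step 2: a wrong indicator occurs.} For $t\ge0$ let
\[
A_t=\{t<R,\ I(|\eps_t|\le r)\ne I(|\eps_t+d_t|\le r')\},\qquad \pi_t=P(A_t\mid\F_{t-1}),
\]
and let $\tau$ be the first $t$ for which $A_t$ occurs. Then
\[
P(\tau<\infty)=E\sum_{t\le\tau}\pi_t\ge E\min\Big(1,\sum_t\pi_t\Big)-P(\tau<\infty).
\]
By \eqref{cross} and \eqref{step1}, this gives $P(\tau<\infty)\ge\beta m$; the term $|c-c'|$ comes from $\pi_0$. Since $\Delta_t=d_t$ up to time $\tau$, we have $\theta'_{\tau+1}\ne\theta_{\tau+1}$ when $\tau<\infty$.

\emph{Step 3: a wrong indicator is visible.} Put $t=\tau+1$ and condition on $\F_\tau$. The vector $a=\theta_t'\alpha'-\theta_t\alpha$ is $\alpha'$ or $-\alpha$, so $|a_j|\ge\beta$ for some $j$. If both indicator sequences vanish at $t+1,\dots,t+j-1$, then $\Delta_{t+j}=a_j\eps_t+V$, where $V$ is $\F_\tau$-measurable. To obtain this vanishing together with $|a_j\eps_t+V|\ge1$, it suffices that each of $\eps_t,\dots,\eps_{t+j-1}$ avoids at most three predictable intervals of bounded length. This has probability at least $\beta$. Time $t+j$ is still in the cycle, because one of $\eta_t,\eta_t'$ is nonzero almost surely. This proves \eqref{good}.

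\emph{Step 4: fixed initial states.} For a small $\beta_1>0$, at least $\lfloor\beta_1T\rfloor$ cycles are completed by time $T$, except with probability $Ce^{-\beta T}$. As $m$ is bounded, \eqref{good} yields, for each fixed $\beta_2>0$ and all initial states,
\[
E\exp\Big(-\beta_2\sum_{t\le T}\Delta_t^2\Big)\le Ce^{-\beta Tm}.
\]
The Cauchy--Schwarz inequality and the formula for the affinity of two normal laws give
\[
q_t:=E(l_t^{3/4}\mid\F_{t-1})\le E(l_t^{1/2}\mid\F_{t-1})^{1/2}\le\exp\{-\beta\Delta_t^2-\beta(\sigma^2-\sigma'^2)^2\}.
\]
Since $\prod_t(l_t^{3/4}/q_t)$ has mean one, H\"older's inequality gives $E\prod_tl_t^{1/2}\le(E\prod_tq_t^2)^{1/3}$. Thus the affinity of $P_{\psi,s}$ and $P_{\psi',s'}$ satisfies the bound in \eqref{lower}, uniformly in $s,s'$.

\emph{Step 5: stationary initial states.} Start the $\psi$-filter and the $\psi'$-filter at the zero state. Test $\psi$ against $\psi'$ by comparing the products of their residual densities over $t>n=\lfloor T/2\rfloor$. Under either hypothesis, the correct filter is in the true state at time $n+1$, except with probability $Ce^{-\beta T}$. When it is, Step 4 bounds the conditional error probability given $\F_n$. The sum of the two error probabilities is at least $\int\min\{L_T(\psi),L_T(\psi')\}$, and this is at least half the squared affinity. This proves \eqref{lower}.
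\end{proof}

\section{Estimation of parameters by the ECF method}

In this section we use the coordinates $\vartheta=(\alpha,b,\sigma^2)$ of SMJ. Expressing the indicators through the standardized innovations extends the CF $\varphi_\vartheta$ continuously to $\R^p\times[0,1]\times[0,\infty)$. Let $\Theta$ be a compact subset of this set. Put $\mathbf X_t=(X_t,\dots,X_{t+\ell-1})$, and let $g>0$ satisfy $\int(1+|\mathbf u|^2)g(\mathbf u)\,d\mathbf u<\infty$. The ECF estimator $\hat\vartheta_T$ minimizes over $\Theta$ the function
\[
S_T(\vartheta)=\int_{\R^\ell}\Big|\varphi_\vartheta(\mathbf u)-\frac1{T-\ell+1}\sum_{t=1}^{T-\ell+1}e^{\I\mathbf u\cdot\mathbf X_t}\Big|^2g(\mathbf u)\,d\mathbf u .
\]

\begin{theorem}\label{ecf}
Let $\ell\ge p+1$, and let the true value $\vartheta_0\in\Theta$ have $\alpha\ge0$, $\alpha\ne0$, $0<b<1$ and $\sigma^2>0$. Then $\hat\vartheta_T\to\vartheta_0$ almost surely. If $\vartheta_0$ is interior to $\Theta$, then $\sqrt T(\hat\vartheta_T-\vartheta_0)$ converges to a centred normal law with nonsingular covariance matrix.
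\end{theorem}

\begin{proof}
Put $\mu_t=\alpha\cdot H_t$. Given all the indicators, the innovations are independent, symmetric and absolutely continuous. So a linear form in them, with coefficients determined by the indicators, is conditionally either zero or absolutely continuous. For $1\le j\le p$, the CF of $(X_{t-j},X_t)$ is $e^{-\sigma^2y^2/2}\Phi_j(x,y)$, where $\Phi_j(x,y)=Ee^{\I xX_{t-j}-\I y\mu_t}$.

\emph{Identification.} If $k$ coefficients are nonzero, the Riemann--Lebesgue lemma gives
\begin{equation}\label{atom}
\Phi_j(0,y)\to(1-b)^k\in(0,1),\qquad y\to\infty .
\end{equation}
This separates $\vartheta_0$ from the degenerate points ($\alpha=0$, $b\in\{0,1\}$ or $\sigma=0$), at which $X_t$ is Gaussian. It also identifies $\sigma^2$ and $(1-b)^k$, and hence the law of $(X_{t-j},\mu_t)$.

For $a\ne0$, we have $P(\mu_t=aX_{t-j})>0$ if and only if $a=\alpha_j$. Necessity follows from the coefficient of $\eps_{t-j}$. For sufficiency, let $\theta_{t-j}$ be the only nonzero indicator among $\theta_{t-2p},\dots,\theta_{t-1}$. Thus $\alpha$, and then $b$, are identified. By the ergodic theorem, $S_T$ converges almost surely and uniformly to $\int|\varphi_\vartheta-\varphi_{\vartheta_0}|^2g$. Consistency follows.

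\emph{Full rank.} By Theorem \ref{cf}, $\varphi_\vartheta$ is smooth near $\vartheta_0$, with derivatives of order $n$ bounded by $C(1+|\mathbf u|)^n$. Suppose that its derivative at $\vartheta_0$ in a direction $(\dot\alpha,\dot b,\dot v)$ vanishes identically. Then $\dot\Phi_j=\frac12\dot vy^2\Phi_j$. Since $\dot\Phi_j(0,y)=O(y)$, \eqref{atom} forces $\dot v=0$.

The $b$-derivative of $\Phi_j$ is bounded, because changing $b$ by $\delta$ changes the relevant indicators with probability $O(\delta)$. In $\dot\Phi_j=0$ put $x=\alpha_jy+x_0$, divide by $y$, let $y\to\infty$, and then differentiate at $x_0=0$. With $B_j=\{\mu_t=\alpha_jX_{t-j}\}$, we obtain
\[
E\big[\dot\alpha\cdot(H_t+\alpha_jH_{t-j})\,X_{t-j};\,B_j\big]=0 .
\]
Up to a null set, $B_j$ is determined by the indicators. If $\alpha_j>0$, nonnegativity of $\alpha$ forces $X_{t-j}=\eps_{t-j}$ on $B_j$, and the left side equals $\dot\alpha_jE[\eta_{t-j}^2;B_j]$. If $\alpha_j=0$, it equals this term plus a linear combination of the $\dot\alpha_i$ with $i>j$. Since $E[\eta_{t-j}^2;B_j]>0$, downward induction gives $\dot\alpha=0$. Then $EX_t^2=\sigma^2(1+b\sum_j\alpha_j^2)$ gives $\dot b=0$. So $\mathbf V=\int\nabla\varphi_{\vartheta_0}\nabla\varphi_{\vartheta_0}^{\top}g$ is positive definite.

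\emph{Normal limit.} The usual Taylor expansion (as in Knight and Yu, 2002, and SMJ) now gives
\[
\sqrt T(\hat\vartheta_T-\vartheta_0)=\mathbf V^{-1}T^{-1/2}\sum_t\mathbf k(\mathbf X_t)+o_P(1),
\]
where $\mathbf k(\mathbf x)=\int\{\cos(\mathbf u\cdot\mathbf x)-\varphi_{\vartheta_0}\}\nabla\varphi_{\vartheta_0}\,g\,d\mathbf u$. The summands are bounded, centred and finitely dependent. So the normalized sum is asymptotically $\N(0,\mathbf W)$ for some $\mathbf W$.

Suppose that $\lambda^\top\mathbf W\lambda=0$. Put $U_t=\lambda\cdot\mathbf k(\mathbf X_{t-\ell+1})$ and $R_t=\sum_{i\ge1}E(U_{t+i}\mid\F_t)$, a bounded finite sum. The martingale difference $U_t+R_t-R_{t-1}$ has variance $\lambda^\top\mathbf W\lambda=0$. So the partial sums of $U_t$ are almost surely bounded by a constant. As all likelihoods are positive, this holds under every $\vartheta$ near $\vartheta_0$, whence $E_\vartheta U_t=0$. Differentiating at $\vartheta_0$ gives $\mathbf V\lambda=0$, so $\lambda=0$.
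\end{proof}

\begin{remark}
Assumptions (ii) and (iii) of SMJ are thus replaced by a moment condition on the chosen weight, which their Gaussian weights satisfy. By nonsingularity, the ECF errors for $c$ and for each $\alpha_j$ are of exact order $T^{-1/2}$, for every such $\ell$ and $g$.
\end{remark}

\section{Estimation of parameters at the optimal rates}

Let $q$ be a continuous positive density on $K$, and define the posterior mean
\[
\tilde\psi_T=(\tilde\alpha_T,\tilde c_T,\tilde\sigma_T^2)=\frac{\int_K\psi\,L_T(\psi)q(\psi)\,d\psi}{\int_KL_T(\psi)q(\psi)\,d\psi}.
\]
Let $\tilde b_T$ be the value of $b$ given by $(\tilde c_T,\tilde\sigma_T^2)$. We use the scaling matrices
\[
\Gamma_T(\psi)=\operatorname{diag}\big(a_T(\psi)\mathrm{Id}_p,\,T,\,\sqrt T\big),\qquad \Gamma_T^\circ=\operatorname{diag}\big(T\,\mathrm{Id}_{p+1},\,\sqrt T\big).
\]

We first describe the limit that arises when $b|\alpha|<1$. With $t_i=t-j_1-\dots-j_i$, put
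\begin{equation}\label{D}
D_t=\sum_{n\ge0}\ \sum_{j_1,\dots,j_n=1}^p\alpha_{j_1}\cdots\alpha_{j_n}\,\theta_{t_1}\cdots\theta_{t_n}H_{t_n}.
\end{equation}
Since $\theta_{t_1},\dots,\theta_{t_{n-1}}$ are independent of $H_{t_n}$, the $n$-th term has $L^1$ norm at most $C(b|\alpha|)^n$.

Take a Poisson process on $\R$ with intensity $2f_\sigma(r)$. To each of its points $y$ attach, independently, a sequence $(\eps_k)_{k\in\mathbb Z}$ in which $\eps_0=r$ and the other terms are i.i.d.\ $\N(0,\sigma^2)$. Build the Split--MA process from this sequence, except that $\theta_1:=I(y\le0)$. Run the $\psi$-filter on it from the state $(1-\theta_1,H_1)$, and set
\[
D^{(y)}=D_0,\qquad J^{(y)}=\frac1{2\sigma^2}\sum_{k\ge1}(\eps_k^2-e_k^2).
\]
By Lemma \ref{reset}, only finitely many terms of this sum are nonzero. For $(u,v)\in\R^p\times\R$ define
\[
Z(u,v)=\exp\sum_yJ^{(y)}\,\Big|I(y\le0)-I\Big(y\le\frac v{2r}-u\cdot D^{(y)}\Big)\Big| .
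\]
Finitely many points contribute, because $E|D_0|<\infty$. With $\xi\sim\N(0,2\sigma^4)$ independent of $Z$, let
\[
\zeta=\left(\frac{\int(u,v)Z(u,v)\,du\,dv}{\int Z(u,v)\,du\,dv},\ \xi\right).
\]
The proof below shows that these integrals converge.

\begin{theorem}\label{main}
Let the true value $\psi_0=(\alpha,c,\sigma^2)$ be any interior point of $K$. Write $\Gamma_T=\Gamma_T(\psi_0)$ and $B_T=\{\psi:|\Gamma_T(\psi-\psi_0)|\le1\}$, and let $\lambda\in\R^{p+2}\setminus\{0\}$.
\begin{itemize}
\item[(i)] The estimator $\tilde\psi_T$ is strongly consistent, and for every $k\ge1$,
\[
\limsup_{T\to\infty}\sup_{\psi\in B_T}E_\psi|\Gamma_T(\tilde\psi_T-\psi)|^k<\infty .
\]
\item[(ii)] These rates are optimal in every direction: with the infimum over all estimators,
\[
\liminf_{T\to\infty}\ \inf_{\hat\psi}\sup_{\psi\in B_T}E_\psi\{\lambda\cdot\Gamma_T(\hat\psi-\psi)\}^2>0 .
\]
\item[(iii)] We have
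\[
\sqrt T(\tilde\sigma_T^2-\sigma^2)\xrightarrow{d}\N(0,2\sigma^4),\qquad
\sqrt T(\tilde b_T-b)\xrightarrow{d}\N\Big(0,\frac{c\,e^{-c/\sigma^2}}{\pi\sigma^2}\Big).
\]
\item[(iv)] If $b|\alpha|<1$, then $\Gamma_T^\circ(\tilde\psi_T-\psi_0)\xrightarrow{d}\zeta$, with convergence of all moments. Moreover,
\[
\lim_{\delta\downarrow0}\liminf_{T\to\infty}\ \inf_{\hat\psi}\sup_{|\psi-\psi_0|\le\delta}E_\psi\{\lambda\cdot\Gamma_T^\circ(\hat\psi-\psi)\}^2=E(\lambda\cdot\zeta)^2\in(0,\infty),
\]
and $\tilde\psi_T$ attains this bound.
\end{itemize}
\end{theorem}

\begin{proof}
Let $\psi$ range over a compact neighbourhood of $\psi_0$ in the interior of $K$, and work under $P_\psi$ with $T$ large. All estimates are uniform in $\psi$, and within the proof $\alpha,b,r,\sigma,a_T$ refer to $\psi$. For $z=(u,v,w)$ put
\[
\psi_z=\psi+\Gamma_T(\psi)^{-1}z,\qquad Z_T(z)=L_T(\psi_z)/L_T(\psi).
\]
Only those $z$ with $\psi_z\in K$ are considered.

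\emph{Step 1: two bounds on the likelihood ratio.} For $R\ge1$, $|z|,|z'|\le R$ and $|z-z'|\le1$, we claim that
\begin{equation}\label{IH}
E|Z_T(z)-Z_T(z')|\le CR^4|z-z'|^\gamma,\qquad EZ_T(z)^{1/2}\le Ce^{-\beta|z|^\gamma}.
\end{equation}
Let $\omega_z$ be the function $\omega$ at $\psi_z$. If $R\le T^{1/4}$, Lemma \ref{mod}(iv) and (iii) give $T\omega_z(1/a_T)\le CR$. Otherwise $T\le R^4$. In both cases,
\begin{equation}\label{move}
T\omega_z(1/a_T)\le CR^4 .
\end{equation}
The first bound now follows from \eqref{upper} and Lemma \ref{mod}(ii). The same part of that lemma gives $T\omega(|u|/a_T)\ge\beta|u|^\gamma$ for $|u|\ge1$, so the second bound follows from \eqref{lower}.

\emph{Step 2: proof of (i) and (ii).} This step is the argument of Ibragimov and Has'minskii (1981, Chapter I). Let $d=p+2$, $\mathcal I=\int Z_T$ and $\mathcal I_R=\int_{R\le|z|<R+1}Z_T$. Approximate $\mathcal I_R$ by a Riemann sum over at most $C(R/\delta)^d$ cells of diameter $\delta\le1$. By \eqref{IH} and subadditivity of the square root,
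\[
E\mathcal I_R^{1/2}\le C(R/\delta)^de^{-\beta R^\gamma}+C(R^{d+4}\delta^\gamma)^{1/2}.
\]
Choose $\delta=\exp\{-\beta R^\gamma/(2d)\}$. Also, since $Z_T(0)=1$, the integral of $Z_T$ over $\{|z|\le\epsilon\}$ is less than half the volume of this ball with probability at most $C\epsilon^\gamma$. We obtain
\begin{equation}\label{int}
E\mathcal I_R^{1/2}\le Ce^{-\beta R^\gamma},\qquad P(\mathcal I<x)\le Cx^{\gamma/d}.
\end{equation}
The posterior mass of the shell is at most $C\mathcal I_R/\mathcal I$, and
\[
E(\mathcal I_R/\mathcal I)\le P(\mathcal I<x)+x^{-1/2}E\mathcal I_R^{1/2}.
\]
Take $x=e^{-\beta R^\gamma}$ and sum over $R=1,2,\dots$. By Jensen's inequality, all moments of $\Gamma_T(\psi)(\tilde\psi_T-\psi)$ are bounded. Strong consistency follows from the Borel--Cantelli lemma.

It remains to replace $\Gamma_T(\psi)$ by $\Gamma_T(\psi_0)$ for $\psi\in B_T$. Only the case $a_T(\psi)<a_T(\psi_0)$ needs attention. Then $\psi_0=\psi_z$ with $|z|\le1$, and \eqref{move} and Lemma \ref{mod}(ii) give $1\le C\{a_T(\psi)/a_T(\psi_0)\}^\gamma$. This proves (i).

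For (ii), take $\psi=\psi_0$ and let $z$ be a small fixed multiple of $\lambda$. By \eqref{IH}, $\|P_{\psi_z}-P_{\psi_0}\|\le1/2$. So every estimator has risk at least $(\lambda\cdot z)^2/16$ at one of these two points.

We record a further consequence of \eqref{IH} and \eqref{int}. The tails of $\int(1+|z|)Z_T$ are uniformly small in probability, $1/\mathcal I$ is tight, and $q(\psi_z)/q(\psi)\to1$ uniformly on cubes. Hence $\Gamma_T(\psi)(\tilde\psi_T-\psi)$ is approximated in probability, arbitrarily well and uniformly in large $T$, by
\begin{equation}\label{grid}
\sum_{z\in\mathcal G}zZ_T(z)\Big/\sum_{z\in\mathcal G}Z_T(z),
\end{equation}
where $\mathcal G\ni0$ is a sufficiently fine regular grid in a sufficiently large cube.

\emph{Step 3: removal of the initial state.} Fix $z$ and put $\psi'=\psi_z$. Let $\tilde Z_T(z)=\prod_{t\le T}l_t$, with the $\psi'$-filter started in the true state $s_1$. We claim that
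\begin{equation}\label{start}
Z_T(z)=\tilde Z_T(z)+o_P(1).
\end{equation}
Let $n=\lceil\log^2T\rceil$, and let $\Lambda(\psi')=\prod_{t=n+1}^Tf_{\sigma'}(e_t)$ be computed from the zero initial state. Lemma \ref{reset}, applied under $\psi'$, shows that the density $L_n(\psi')\Lambda(\psi')$ is within $Ce^{-\beta n}$ of $L_T(\psi')$ in $L^1$. The same holds for $\psi$. By \eqref{upper} with $n$ in place of $T$, both $L_n(\psi')/L_n(\psi)$ and $\prod_{t\le n}l_t$ tend to one in probability. Finally, Lemma \ref{reset}, applied under $\psi$, shows that $\Lambda(\psi')/\Lambda(\psi)=\prod_{t=n+1}^Tl_t$ with probability tending to one. Likelihood ratios are tight, so \eqref{start} follows.

\emph{Step 4: proof of (iii).} The filter does not involve $\sigma'$. Therefore
\[
\tilde Z_T(u,v,w)=\tilde Z_T(0,0,w)\,\tilde Z_T(u,v,0)^{\sigma^2/\sigma'^2}.
\]
Put $\xi_T=T^{-1/2}\sum_{t\le T}(\eps_t^2-\sigma^2)$. Expanding the first factor and using tightness of the second, we get
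\begin{equation}\label{factor}
Z_T(u,v,w)=\tilde Z_T(u,v,0)\exp\Big(\frac{2w\xi_T-w^2}{4\sigma^4}\Big)+o_P(1).
\end{equation}
The factor $\tilde Z_T(u,v,0)$ cancels from the last coordinate of \eqref{grid}. Enlarging and refining the grid gives $\sqrt T(\tilde\sigma_T^2-\sigma^2)=\xi_T+o_P(1)$. Since $\tilde c_T-c=O_P(1/T)$ and $\partial b/\partial\sigma^2=-rf_\sigma(r)/\sigma^2$, the delta method completes (iii).

\emph{Step 5: the Poisson limit.} Suppose that $b|\alpha|<1$ at $\psi_0$, and let $\psi=\psi_T\to\psi_0$ be any sequence. By Theorem \ref{rates}(i), Steps 1--4 remain valid with $\Gamma_T^\circ$ in place of $\Gamma_T(\psi)$, and we now use this scaling. We show that, jointly for finitely many $(u,v)$,
\begin{equation}\label{fidi}
\big(\tilde Z_T(u,v,0),\xi_T\big)\xrightarrow{d}\big(Z(u,v),\xi\big),
\end{equation}
where the limit is constructed at $\psi_0$. Here $h=u/T$ and $T(r'-r)=v/(2r)+o(1)$.

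By \eqref{lin}, $Td_t$ is the scalar product of $u$ with the series \eqref{D}, taken with $\alpha'$ in place of $\alpha$ and restricted to $t_n\ge1$. Let $D_t^{[k]}$ be the sum of the terms $n\le k$ in \eqref{D}. The geometric bound on the terms shows that the variables $Td_t$ are uniformly integrable, and that
\begin{equation}\label{trunc}
\lim_{k\to\infty}\limsup_{T\to\infty}\frac1T\sum_{t\le T}E\big|Td_t-u\cdot D_t^{[k]}\big|=0 .
\end{equation}
Uniform integrability implies that $\max_{t\le T}|d_t|$ and $\sum_{t\le T}d_t^2$ tend to zero in probability.

Put $y_t=T(|\eps_t|-r)$. Call $t$ a \emph{crossing} if $I(|\eps_t|\le r)\ne I(|\eps_t+d_t|\le r')$. At a crossing, $|y_t|\le V_t:=T|d_t|+T|r'-r|$, and $V_t$ is predictable. So the probability of a crossing with $|y_t|>A$ is at most $CT^{-1}\sum_{t\le T}E[V_t;V_t>A]$. This tends to zero as $A\to\infty$, uniformly in $T$. Points with $|y|>A$ are negligible in $Z(u,v)$ for the same reason. We may thus fix $A$ and consider only the \emph{candidates}, that is, the times $t\le T$ with $|y_t|\le A$.

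The values $y_t$ at the candidates converge to a Poisson process of intensity $2f_\sigma(r)$ on $[-A,A]$. The distances between candidates, and from them to $1$ and $T$, tend to infinity in probability. Given the candidates and their innovations, the other innovations in $[1,T]$ are i.i.d., with a Gaussian law conditioned on an event of probability $1-O(1/T)$. Hence the fixed finite windows of $(\operatorname{sgn}(\eps_t)\eps_{t+k})_k$ around the candidates converge jointly to those of the attached sequences. They are asymptotically independent of $\xi_T$, to which their contribution is negligible.

Each time is a candidate with conditional probability at most $CA/T$ given the past. So \eqref{trunc} shows that, jointly with this convergence, $\operatorname{sgn}(\eps_t)Td_t$ at the candidates converges to $u\cdot D^{(y)}$. The crossing condition therefore becomes
\[
I(y\le0)\ne I\big(y\le v/(2r)-u\cdot D^{(y)}\big),
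\]
in which ties have probability zero.

A crossing at a time $t$ outside previous excursions starts an \emph{excursion}, which runs from $t+1$ until the true state and the filter state are both zero. At that moment \eqref{lin} also restarts from zero. Thus $\Delta_t=d_t$ outside excursions. These times form a predictable set, and they contribute $-\sigma^{-2}\sum(\eps_td_t+d_t^2/2)$ to $\log\tilde Z_T$. This is $o_P(1)$, because its martingale part has conditional variance at most $\sigma^{-2}\sum_{t\le T}d_t^2$.

At the start of an excursion, the filter state is $(1-\theta_{t+1},H_{t+1}+o_P(1))$. Over finitely many steps, a filter is continuous in its parameter, initial state and data wherever no residual equals $\pm r$. In the limit, this condition holds almost surely, and the excursion is finite by Lemma \ref{reset}. Hence the excursion lengths are tight, and with probability tending to one each excursion ends before the next candidate. The contributions of the excursions to $\log\tilde Z_T$ are invariant under a global change of sign, so they converge jointly to the $J^{(y)}$. This proves \eqref{fidi}.

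\emph{Step 6: proof of (iv).} By \eqref{factor} and \eqref{fidi}, the finite-dimensional laws of $Z_T$ converge to those of $Z(u,v)\exp\{(2w\xi-w^2)/(4\sigma^4)\}$. By Fatou's lemma, this field satisfies \eqref{IH}. So it also satisfies \eqref{int} and admits the approximation \eqref{grid}. Therefore $\zeta$ is well defined and
\[
\Gamma_T^\circ(\tilde\psi_T-\psi_T)\xrightarrow{d}\zeta\quad\text{under }P_{\psi_T}.
\]
All moments converge, by Step 2.

Let $\mathcal R(\psi)$ denote $E(\lambda\cdot\zeta)^2$ computed at $\psi$. The convergence holds along every convergent sequence of parameters near $\psi_0$. Hence the normalized risk of $\tilde\psi_T$ converges to $\mathcal R$ uniformly near $\psi_0$, and $\mathcal R$ is continuous there. This gives the upper bound.

For the lower bound, apply what we have proved to the uniform prior on the ball $|\psi-\psi_0|\le\delta$. The maximal risk of any estimator on this ball is at least the average risk of the corresponding posterior mean. By Fatou's lemma, the lower limit of the latter is at least the average of $\mathcal R$ over the ball. This average tends to $\mathcal R(\psi_0)$ as $\delta\downarrow0$. Positivity follows from (ii).
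\end{proof}

\begin{remark}
If $\alpha$ is known to lie in an affine subspace, such as $\sum_j\alpha_j=1$, the same proofs apply with $u$ restricted to the parallel linear subspace and with relative interiors. This covers the model simulated by SMJ, where $p=1$, $\alpha_1=1$ is known and $c=\sigma^2=1$. There, part (iii) gives $\tilde b_T$ the asymptotic standard deviation $(e\pi T)^{-1/2}$, which is $0.0088$ at $T=1500$. The simulated root mean squared errors that SMJ report for the ECF estimates of $b$ at this sample size lie between $0.0406$ and $0.0520$.
\end{remark}

\section{Conclusion}

The ECF estimator of the Split--MA$(p)$ model converges at exactly the rate $\sqrt T$, so its asymptotic efficiency for $\alpha$ and $c$ is zero. The optimal rate for $c$ is $T$. For $\alpha\ge0$ the optimal rate is $T$, $T\log T$ or $T^{1/\kappa}$, with the transition at $b\sum_j\alpha_j=1$. The posterior mean attains these rates without knowing which case holds, and below the transition it also attains the exact minimax constant. At and above the transition, we have determined the optimal rates for $(\alpha,c)$ but not a limit law.

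\end{document}
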